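# Learning Augmented Branching Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belova, Dementiev and Sagunov showed that noisy element-wise predictions speed up exhaustive search and monotone local search. We ask whether they speed up *every* branching algorithm, and by how much. We prove that any search tree of size $\alpha^n$ that retains the predicted solution can be searched exponentially faster, using pairwise independent predictions of any unknown accuracy $\frac12+\varepsilon$. We also determine the optimal base:
$$\alpha_\varepsilon=\alpha\cdot 2^{H(\frac12-\varepsilon)-H(\frac12-\varepsilon+2\varepsilon a)},\qquad\text{where } 2^{H(a)}=\alpha$$
and $H$ is the binary entropy. If the branching algorithm comes with a measure that bounds its subtree sizes, we attain this base for every $\varepsilon$, in polynomial space. If the tree is a black box, we attain it in an explicit range that includes all sufficiently weak predictors. The natural strategy of trying solutions in order of distance from the prediction is provably suboptimal.

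## 1 Introduction

Branching is the most common way to beat exhaustive search for a subset problem. The algorithm picks an element, tries both including and excluding it, and simplifies the instance. Good rules give a search tree with $\alpha^n$ leaves for some $\alpha<2$.

Belova, Dementiev and Sagunov [3] recently brought noisy predictions to exact algorithms. With a predictor of accuracy $\frac12+\varepsilon$, they lower the base of exhaustive search to $2-\Omega(\varepsilon^2)$, and that of monotone local search [6] to $2-\frac1c-\Omega_c(\varepsilon^2)$. Both search spaces are symmetric and known in advance. A branching tree is irregular, depends on the instance, and is revealed only by exploring it. This leads to our question: *does a noisy predictor speed up every branching algorithm, and what is the best speedup that can be guaranteed?*

**The information-theoretic perspective.** A good branching algorithm has already ruled out most subsets, so part of what the predictor says is redundant. Mrs. Gerber's Lemma [18] implies that, among families of $\alpha^n$ candidates, a noisy copy of a random member is asymptotically least informative when the family is a Hamming ball. This suggests the right exponent but does not give an algorithm. Our solution is chosen by an adversary, the errors are only pairwise independent, and listing the candidates already takes too long.

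**Setting.** A *search tree* over $[n]$ is a binary tree in which every internal node $v$ carries an element $e(v)$ and has two children, $v0$ (exclude) and $v1$ (include). No element repeats on a path from the root, so the depth is at most $n$. Different paths may use different elements in different orders, and forced decisions create no nodes. A leaf is *accepting* if it holds a solution consistent with its path. A node is expanded in polynomial time.

Fix a solution $S^\star$ and a constant $\varepsilon\in(0,\frac12)$. As in [3], the predictor gives a bit $y_e$ for each element $e$. This bit correctly tells whether $e\in S^\star$ with probability at least $\frac12+\varepsilon$, and the errors are pairwise independent. The *target path* starts at the root and moves from $v$ to $v1$ exactly when $e(v)\in S^\star$.

> **Tree Search with Predictions**
>
> *Input:* The prediction $y$, and the root of a search tree whose target path ends in an accepting leaf. The tree does not depend on $y$.
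>
> *Task:* Find an accepting leaf.

The promise on the target path holds for algorithms that enumerate all solutions, and for every correct tree when the solution is unique. It can fail for rules that discard $S^\star$ in favour of another solution.

**Measures.** A *measure* is a polynomial-time computable function $\mu\ge1$ on the nodes with $\mu(v0)+\mu(v1)\le\mu(v)$. Analyses by branching vectors or by Measure and Conquer [7] typically supply one.

**Example 1.** Suppose we seek a maximal independent set that satisfies an arbitrary predicate, given by an oracle. Take a vertex $w$ of minimum degree $\delta$, and branch in turn on the members of $N[w]$ not yet excluded, the last one being forced. Including a vertex removes its closed neighbourhood. Let $\mu$ be the sum of $3^{m/3}$ over the remaining options, where $m$ is the number of vertices that the option leaves, and let $\mu=1$ at leaves. Since $\delta+1\le3^{(\delta+1)/3}$, this is a measure with $\mu(\mathrm{root})\le3^{n/3}$. Without predictions, disjoint triangles force $\Omega(3^{n/3})$ oracle calls.

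**Our results and contributions.** Logarithms are binary. Put $p=\frac12-\varepsilon$, $q=\frac12+\varepsilon$, and
$$I(x)=H(p+2\varepsilon x)-H(p).$$
This is the mutual information between a Bernoulli$(x)$ bit and a copy of it flipped with probability $p$. For $\alpha\in(1,2)$, let $a\in(0,\frac12)$ satisfy $2^{H(a)}=\alpha$, and set $\alpha_\varepsilon=\alpha\,2^{-I(a)}$. For weak predictors,
$$\alpha_\varepsilon=\alpha\exp\big(-8a(1-a)\varepsilon^2+O(\varepsilon^4)\big).\tag{1}$$

Our first result is that a tree with a measure satisfying $\mu(\mathrm{root})\le\alpha^n$ can be searched in time $\alpha_\varepsilon^n2^{o(n)}$ and polynomial space (Theorem 1). In Example 1, accuracy $0.7$ lowers the base from $1.443$ to $1.393$.

Our second and main result needs no measure. Every tree with at most $\alpha^n$ leaves can be searched with a base strictly below $\alpha$. The base is again $\alpha_\varepsilon$ under an explicit condition, which holds for each $\alpha$ and all sufficiently small $\varepsilon$ (Theorem 2).

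Our third result is that no algorithm beats $\alpha_\varepsilon$, even for a known tree and mutually independent errors (Theorem 3).

The table lists $\alpha_\varepsilon$, rounded up. A dagger marks entries where the condition of Theorem 2 fails, so that we attain the value only with a measure. The last row is the cost of enumerating a Hamming ball around the prediction.

| $\alpha$ | accuracy $0.6$ | accuracy $0.7$ | accuracy $0.9$ |
|---|---|---|---|
| $1.2$ | $1.196$ | $1.183^\dagger$ | $1.117^\dagger$ |
| $3^{1/3}$ | $1.431$ | $1.393$ | $1.218^\dagger$ |
| $1.7$ | $1.677$ | $1.605$ | $1.303^\dagger$ |
| $2$ | $1.961$ | $1.843$ | $1.385$ |

**Related work.** The closest work is [3], whose predictor was used earlier for approximation by Cohen-Addad et al. [5]. Attias, Gao and Reyzin [2] speed up PPSZ when a random part of the solution is revealed without errors.

*Guided tree search.* Limited discrepancy search [8] orders leaves by their number of disagreements with a heuristic. Levin tree search [14, 15] bounds the search cost through the probability that a given policy assigns to the solution. Theorem 1 uses that principle, and its contribution is the policy. Arıkan [1] studies guessing with side information, and sequential decoding, under a known prior. Boczkowski et al. [4] search trees in which every node has its own independently corrupted pointer to the target.

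*Estimating tree sizes.* Random probing of backtrack trees goes back to Knuth [11] and Purdom [16], and Stockmeyer [17] showed that it can require exponentially many probes. Our analysis borrows the principle, familiar from Lyons [13], that a well-spread subtree survives percolation.

*Subexponential algorithms.* Recent manuscripts claim subexponential algorithms for fixed-width SAT. Assuming them, Kundu et al. [12] obtain subexponential algorithms for several problems considered in [3], so we claim no record running times for those problems. Our bounds concern arbitrary trees with arbitrary tests at the leaves, and do not depend on the Exponential Time Hypothesis.

**Organization.** Section 2 gives the two algorithms and the lower bounds. Section 3 removes the need to know $\varepsilon$ and $\alpha$.

## 2 Prediction-Guided Search Trees

Our algorithms replace the size $L$ of a tree by $L^\lambda$ for some $\lambda\in(0,1)$, and pay a constant factor per level. With and without a measure, the logarithms of these factors are, respectively,
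$$\beta(\lambda)=\max_{0\le x\le1}\big\{(1-\lambda)H(x)-I(x)\big\}\ge0,\qquad B(\lambda)=\max\Big\{\beta(\lambda),\ \frac{(1-\lambda)^2}{2-\lambda}\Big\}.$$
We first choose $\lambda$. Mrs. Gerber's Lemma [18] states that $s\mapsto H\big(p+2\varepsilon H^{-1}(s)\big)$ is convex on $[0,1]$, where $H^{-1}$ takes values in $[0,\frac12]$.

**Lemma 1.** *Let $\lambda^*=1-I'(a)/H'(a)$.*

1. *We have $\lambda^*\in(0,1)$ and $\alpha^{\lambda^*}2^{\beta(\lambda^*)}=\alpha_\varepsilon$.*
2. *For fixed $\alpha$, equation (1) holds, and all sufficiently small $\varepsilon$ satisfy*
$$\frac{(1-\lambda^*)^2}{2-\lambda^*}\le\beta(\lambda^*).\tag{2}$$
3. *For all $\alpha$ and $\varepsilon$, some $\lambda\in(0,1)$ satisfies $\alpha^\lambda2^{B(\lambda)}<\alpha$.*

*Proof.* Since $a<p+2\varepsilon a<\frac12$, the value $I'(a)=2\varepsilon H'(p+2\varepsilon a)$ lies strictly between $0$ and $H'(a)$. The convex function $I\circ H^{-1}$ has slope $1-\lambda^*$ at $H(a)$. Both $H$ and $I$ are symmetric about $\frac12$, so the maximum defining $\beta(\lambda^*)$ is attained at $x=a$. Thus $\beta(\lambda^*)=(1-\lambda^*)H(a)-I(a)$, which proves part 1.

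Expanding $H$ at $\frac12$ gives
$$I(a)=\frac{8a(1-a)\varepsilon^2}{\ln2}+O(\varepsilon^4),\qquad I'(a)=\frac{8(1-2a)\varepsilon^2}{\ln2}+O(\varepsilon^4).$$
This proves (1) and shows that the left side of (2) is $O(\varepsilon^4)$. The right side is
$$\frac{8\varepsilon^2}{H'(a)\ln2}\Big[(1-2a)H(a)-a(1-a)H'(a)\Big]+O(\varepsilon^4).$$
The bracket equals $a(1-a)\big(\varphi(\frac1{1-a})-\varphi(\frac1a)\big)$, where $\varphi(z)=\frac{\log z}{z-1}$. It is positive because $\varphi$ is strictly decreasing for $z>1$. This proves part 2.

For part 3, let $s=\log\alpha$. On the set where $H(x)\ge s/2$, the function $I$ is bounded away from zero. Hence $B(\lambda)\le(1-\lambda)s/2$ when $\lambda$ is close enough to $1$, and then $\lambda s+B(\lambda)<s$. ∎

### 2.1 Measured Branching with Predictions

Suppose that the children of a node hold fractions $\theta_0$ and $\theta_1$ of its measure. After seeing the predicted bit $y$, we give child $b$ a share $Q(b\mid y)$ of our time. It is tempting to apply Bayes' rule with prior $\theta$, but the solution is not drawn from $\theta$. We instead choose a prior that makes the adversary indifferent between the children.

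**Lemma 2 (Equalizing rule).** *Let $\lambda\in(0,1)$, and let $\theta_0,\theta_1>0$ sum to $1$. There are distributions $Q(\cdot\mid0)$ and $Q(\cdot\mid1)$ on $\{0,1\}$ such that, for both values of $b$,*
$$q\log\frac1{Q(b\mid b)}+p\log\frac1{Q(b\mid1-b)}\le\lambda\log\frac1{\theta_b}+\beta(\lambda)\tag{3}$$
*and $1\le Q(b\mid b)/Q(b\mid1-b)\le(q/p)^2$.*

*Proof.* For $x\in(0,1)$, let $X$ be a Bernoulli$(x)$ bit, and let $Y$ be $X$ flipped with probability $p$. Put $Q(b\mid y)=\Pr[X=b\mid Y=y]$. The ratio in the statement equals $\frac qp\cdot\frac{\Pr[Y=1-b]}{\Pr[Y=b]}$. Both probabilities lie in $[p,q]$, which gives the bounds on the ratio.

Let $c_b(x)$ be the left side of (3). The difference $c_1-c_0$ is continuous, tends to $+\infty$ as $x\to0$, and tends to $-\infty$ as $x\to1$. So we can choose $x$ such that $c_b(x)-\lambda\log\frac1{\theta_b}$ has the same value $c$ for both $b$. Averaging with weights $1-x$ and $x$ gives
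$$c=H(X\mid Y)-\lambda\Big((1-x)\log\frac1{\theta_0}+x\log\frac1{\theta_1}\Big)\le H(x)-I(x)-\lambda H(x)\le\beta(\lambda),$$
since cross-entropy is at least entropy. ∎

Bisection achieves (3) up to an additive $1/n$ in polynomial time. This costs a factor of at most $2$ along a path, which we ignore. If $\theta_b=1$, we set $Q(b\mid\cdot)=1$, and the conclusions hold for that $b$.

Now fix a node $v$, and suppose that the nodes of its subtree have fractions $\theta$ that do not depend on the prediction. For a descendant $u$, let $\theta(u)$ be the product of the fractions along the path from $v$ to $u$. Let $Q(u)$ be the product of the shares $Q(b\mid y_{e(w)})$ over the steps $w\to wb$ of this path. For every prediction, the values $Q(u)$ at any one depth sum to at most $1$.

**Lemma 3.** *Let $u$ lie on the target path, $\ell$ levels below $v$, with $\theta(u)>0$. With probability $1-O(n^{-1/2})$,*
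$$Q(u)\ge\theta(u)^\lambda\,2^{-\beta(\lambda)\ell-n^{3/4}}.$$

*Proof.* The path is fixed and its elements are distinct, so $\log\frac1{Q(u)}$ is a sum of $\ell$ pairwise independent terms. By Lemma 2, a correct prediction gives each term the smaller of its two possible values. Hence (3) bounds its expectation whenever the accuracy is at least $q$. The two values differ by at most $2\log\frac qp$, so the sum has variance at most $n\log^2\frac qp$. Chebyshev's inequality completes the proof. ∎

**Theorem 1.** *Given a measure with $\mu(\mathrm{root})\le\alpha^n$, Tree Search with Predictions can be solved by a deterministic algorithm in time $\alpha_\varepsilon^n2^{o(n)}$ and polynomial space, with probability $1-o(1)$ over the prediction.*

*Proof.* Take $\lambda=\lambda^*$, and at each node $w$ put $\theta_b=\mu(wb)/(\mu(w0)+\mu(w1))$. Since $\theta_b\ge\mu(wb)/\mu(w)$, the products from the root satisfy $\theta(u)\ge\alpha^{-n}$.

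Let $T=\alpha_\varepsilon^n2^{n^{3/4}}$. Run a depth-first search that expands only the nodes with $Q(u)\ge1/T$. It expands at most $T$ nodes at each depth. By Lemmas 1 and 3, the leaf of the target path meets this threshold with probability $1-o(1)$. All its ancestors then meet it too. ∎

### 2.2 Black-Box Branching with Predictions

We now drop the measure. The running time will depend on the true size of the tree, which may be far below any proved bound.

**Theorem 2.** *For every $\lambda\in(0,1)$, there is a randomized algorithm that, with probability $1-o(1)$, solves Tree Search with Predictions on a tree with $L$ leaves in time $L^\lambda2^{B(\lambda)n+o(n)}$. It does not need to know $L$.*

*In particular, for $L\le\alpha^n$, a suitable $\lambda$ gives a base strictly below $\alpha$. If (2) holds, the time is $\alpha_\varepsilon^n2^{o(n)}$.*

There are two difficulties. Lemma 3 needs subtree sizes estimated *without* the prediction, and exploring without the prediction is the very cost we want to avoid. Moreover, cheap estimates can be badly wrong, since a large subtree may hang below one of exponentially many similar nodes.

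We estimate sizes by exploring a randomly thinned copy of the tree. A group of nodes can escape this exploration only if it branches slowly over a long stretch of levels. Such a group is so small that we can afford to keep all of it. Everywhere else, the estimates are good enough to apply Lemma 3.

*Proof of Theorem 2.* The second statement follows from the first and Lemma 1. Write $\beta=\beta(\lambda)$, $B=B(\lambda)$ and $r=\frac{1-\lambda}{2-\lambda}<\frac12$. Then
$$(1-\lambda)r=1-\lambda-r=\frac{(1-\lambda)^2}{2-\lambda}\le B.\tag{4}$$
Set
$$g=\lceil n^{4/5}\rceil,\quad D=\lfloor n/g\rfloor,\quad M=\lceil n^{1/10}\rceil,\quad\rho=2^{-rg},\quad\tau_i=(n^2/\rho)^i.$$
For $0\le j\le D$, *layer* $j$ consists of the nodes at depth $jg$. Each layer has at most $L$ nodes. In this proof, "node" means a node of some layer unless we say "tree node". The *successors* of a node are its descendants in the next layer, of which there are at most $2^g$.

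We define three objects on the whole tree. The algorithm will compute only a small part of them.

**Estimates.** Mark every node independently with probability $\rho$, independently of the prediction. For $u$ in layer $j$ and a *horizon* $d\ge j$, let $K_d(u)$ count the descendants in layer $d$ that can be reached from $u$ by repeatedly moving to a marked successor. In particular, $K_j(u)=1$. The number
$$W_d(u)=K_d(u)\,\rho^{-(d-j)}$$
is an unbiased estimate of the number of descendants of $u$ in layer $d$.

**Clusters.** For $0\le j\le d\le D$ and $0\le t\le n$, the *class* $(d,j,t)$ consists of the nodes $u$ in layer $j$ with $2^t\le K_d(u)<2^{t+1}$. We partition each class separately, starting with all its members unassigned.

For $i=1,\dots,j$ in this order, consider every node $v$ in layer $j-i$. If at least $\tau_i$ unassigned members lie below $v$, assign all of them to one *cluster*, with *head* $v$, *height* $i$ and horizon $d$. The members left at the end form the *remainder* of the class. A cluster is *short* if its height is at most $M$, and *long* otherwise.

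After step $i$, the subtree of every node in layer $j-i$ contains at most $\tau_i$ unassigned members. This also holds for $i=0$. We record the consequences that we need.

- **(P1)** If $A$ is a cluster of height $i$ and $0\le i'<i$, then the subtree of any node $i'$ layers above $A$ contains at most $\tau_{i'}$ members of $A$.
- **(P2)** A cluster of height $i$ has between $\tau_i$ and $2^g\tau_{i-1}$ members. A remainder in layer $j$ has at most $\tau_j$ members.

Moreover, the short clusters with horizon $d$ and head $v$ are determined by the values of $K_d$ at most $M$ layers below $v$.

**Filters.** Let $A$ be a short cluster with head $v$ and height $i$. At each tree node $w$ on the paths from $v$ to $A$, let $\theta_b$ be the fraction of the members of $A$ below $w$ that lie in the subtree of $wb$. Then $\theta(u)=1/|A|$ for all $u\in A$. The cluster *rejects* its member $u$ if
$$Q(u)<|A|^{-\lambda}2^{-\beta ig-n^{3/4}}.$$
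The values $Q(u)$ sum to at most $1$, so the number of members that $A$ does not reject is at most
$$|A|^\lambda\,2^{\beta ig+n^{3/4}}.\tag{5}$$

A node in a layer at most $d$ is *$d$-alive* if neither it nor any ancestor is rejected by a cluster of horizon at most $d$. A $d$-alive node in layer $j$ is also $d'$-alive for $j\le d'\le d$.

> **Algorithm 1.** Marks are drawn when first needed and then stored.
>
> 1. The root is the only $0$-alive node.
> 2. For $d=1,\dots,D$:
>    - For every $(d-1)$-alive node $v$, compute $K_d(u)$ for all descendants $u$ in layers at most $d$ that lie at most $M$ layers below $v$.
>    - Form the short clusters of horizon $d$ headed by these nodes $v$, and apply their filters.
>    - Select the $d$-alive nodes among the $(d-1)$-alive nodes and their successors.
> 3. Explore $g$ levels below every $D$-alive node, and return an accepting leaf if one is seen.

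**Correctness and success probability.** All proper ancestors of a candidate in round $d$ are $(d-1)$-alive. So the algorithm forms every cluster of horizon $d$ that could reject the candidate or one of its ancestors, and it computes the $d$-alive nodes correctly.

Condition on the marks. This fixes all clusters and their fractions $\theta$, and leaves the distribution of the prediction unchanged. Each node belongs to at most one cluster per horizon, so the target path faces at most $(D+1)^2=O(n^{2/5})$ filters. By Lemma 3, each rejects it with probability $O(n^{-1/2})$. With probability $1-O(n^{-1/10})$, all nodes of the target path are therefore $D$-alive. Its leaf lies fewer than $g$ levels below the last of them, and step 3 sees it.

**Running time.** We first collect three properties of the marks.

**Claim 1.** *With probability $1-o(1)$, the following all hold.*

1. *For every cluster $A$ with horizon $d$ and head $v$, and every $u\in A$, we have $W_d(v)\ge|A|\,W_d(u)/4$.*
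2. *For all $j\le d$, the sum of $W_d$ over layer $j$ is at most $nL$.*
3. *For every $u$ in layer $j\le d$, we have $K_d(u)\le2^D\,2^{(1-r)(d-j)g}$.*

*Proof.* We use Janson's inequality [9; 10, Theorem 2.14]. Suppose that $Z$ counts the fully marked sets in a fixed family. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting sets (including equal ones), of the probability that both are fully marked. Then
$$\Pr[Z\le\mathbb EZ/2]\le\exp\big(-(\mathbb EZ)^2/(8\bar\Delta)\big).$$

Fix $j\le d$ and condition on the marks in layers greater than $j$. This determines all classes $(d,j,t)$ and their clusters. Let $A$ be one such cluster, with head $v$ and height $i$. Let $Z$ count the members of $A$ that can be reached from $v$ through marked successors. By (P2), $\mathbb EZ=\rho^i|A|\ge n^{2i}$.

If the paths to two members share a node below $v$, then their lowest common node is $i'$ layers above $A$ for some $i'<i$. Both paths are then marked with probability $\rho^{i+i'}$. By (P1),
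$$\bar\Delta\le|A|\sum_{i'<i}\tau_{i'}\rho^{i+i'}\le2n^{2i-2}\,\mathbb EZ.$$
Thus $Z\ge\rho^i|A|/2$, except with probability at most $e^{-n^2/16}$. Since $K_d(v)\ge2^tZ\ge K_d(u)Z/2$, part 1 holds for $A$. Each pair $(j,d)$ has at most $2^n$ clusters, so a union bound proves part 1.

Each sum in part 2 has expectation at most $L$. By Markov's inequality, part 2 fails with probability at most $(D+1)^2/n$.

The expected number of marked successors of a node is at most $2^{(1-r)g}$, and this bound is at least $2^{g/2}$. By Chernoff's inequality and a union bound over at most $2^{n+1}$ nodes, with probability $1-o(1)$ no node has more than $2\cdot2^{(1-r)g}$ marked successors. This gives part 3. ⌟

From now on, assume these three properties. The rest of the argument holds for every prediction. Call a node *$d$-near* if it is $d$-alive or has a $d$-alive ancestor at most $M$ layers above it.

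**Claim 2.** *For all $j\le d$, the sum of $K_d(u)$ over the $d$-near nodes $u$ of layer $j$ is at most $L^\lambda2^{Bn+o(n)}$.*

*Proof.* All classes and clusters in this proof have horizon $d$. Let $u$ be a $d$-near node of layer $j$ with $K_d(u)\ge1$. We build a chain starting from $u_0=u$. If $u_k$ belongs to a cluster $A_k$, let $u_{k+1}$ be its head. By Claim 1(1), $K_d(u_{k+1})\ge1$, so $u_{k+1}$ again belongs to a class. The chain ends at a node $u_m$ in a remainder $A_m$, where $m\le D$.

Let $(d,j_k,t_k)$ be the class of $u_k$, and let $s_k$ be the power of two with $s_k\le|A_k|<2s_k$. The *signature* of $u$ is the sequence $(j_k,t_k,s_k)_{k=0}^m$. There are at most $2^{D+1}(n+1)^{2D+2}=2^{o(n)}$ signatures, so it suffices to treat one of them. Put $\ell_k=(j_k-j_{k+1})g$ for $k<m$, and $\ell_m=j_mg$. These lengths sum to $jg$.

We count the nodes with this signature by choosing $u_m,u_{m-1},\dots,u_0$ in turn. The signature determines $A_m$. For $k<m$, the signature and $u_{k+1}$ determine $A_k$. There are three cases.

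*Case 1: $A_k$ is a long cluster or the remainder.* By (P2), $|A_k|\le2^gn^{2\ell_k/g}2^{r\ell_k}$. By (4), the number of choices for $u_k$ is at most
$$|A_k|^\lambda|A_k|^{1-\lambda}\le|A_k|^\lambda\,2^{B\ell_k}\cdot2^gn^{2\ell_k/g}.$$
This case occurs at most $D/M+1$ times.

*Case 2: $A_k$ is a short cluster and $j_k\le j-M$.* Since $u$ is $d$-near, $u_k$ is $d$-alive. By (5), there are at most $|A_k|^\lambda2^{B\ell_k+n^{3/4}}$ choices.

*Case 3: $A_k$ is a short cluster and $j_k>j-M$.* There are at most $2^{\ell_k}$ choices. Here $j_{k+1}>j-2M$, so the lengths $\ell_k$ in this case sum to at most $2Mg$.

The factors other than $s_k^\lambda2^{B\ell_k}$ multiply to at most
$$2^{D+1}\cdot2^{g(D/M+1)}n^{2D}\cdot2^{Dn^{3/4}}\cdot2^{2Mg}=2^{O(n^{19/20})}.$$
Hence the number of nodes with this signature is at most
$$(s_0s_1\cdots s_m)^\lambda\,2^{Bjg+o(n)}.\tag{6}$$

To bound the product, fix one such node $u$. Applying Claim 1(1) along its chain gives
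$$W_d(u_m)\ge4^{-D}s_0\cdots s_{m-1}W_d(u).$$
The estimates within a class agree up to a factor of $2$, so Claim 1(2) gives $s_mW_d(u_m)\le2nL$. Therefore
$$s_0s_1\cdots s_m\le2^{o(n)}L/W_d(u).\tag{7}$$

Every node with this signature has $K_d$ at most $2K_d(u)$. Put $h=(d-j)g$, so that $W_d(u)=K_d(u)2^{rh}$. By (6) and (7), the signature contributes at most
$$L^\lambda\,2^{Bjg+o(n)}\cdot K_d(u)^{1-\lambda}\,2^{-\lambda rh}.$$
By Claim 1(3) and (4),
$$K_d(u)^{1-\lambda}2^{-\lambda rh}\le2^D2^{(1-\lambda-r)h}\le2^D2^{Bh}.$$
Since $jg+h\le n$, the claim follows. ⌟

It remains to add up the work. An alive node in layer $j$ is $j$-alive and has $K_j=1$. So Claim 2, with horizon $j$ for each layer $j$, bounds the number of alive nodes in any round by $L^\lambda2^{Bn+o(n)}$. Listing nearby descendants, forming clusters, filtering and step 3 cost $2^{O(Mg)}=2^{o(n)}$ per alive node.

Computing $K_d(u)$ for $u$ in layer $j$ takes at most $2^g\sum_{d'=j}^{d-1}K_{d'}(u)$ expansions. The algorithm does this only when $u$ has a $(d-1)$-alive ancestor within $M$ layers. Such a node $u$ is $d'$-near for every $d'$ in the sum. Summing Claim 2 over all $j$, $d'$ and $d$ bounds the total time by $L^\lambda2^{Bn+o(n)}$. ∎

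### 2.3 Limits of Branching with Predictions

We now show that the base $\alpha_\varepsilon$ cannot be lowered.

**Theorem 3.** *Fix $\alpha$, $\varepsilon$ and $\eta>0$. For every randomized algorithm that inspects at most $\alpha_\varepsilon^n2^{-\eta n}$ leaves, there are instances on which it succeeds with probability $o(1)$. These instances have mutually independent errors and a measure with $\mu(\mathrm{root})\le\alpha^n$. The tree is known in advance, apart from which leaf accepts.*

*Proof.* Let $k=\lfloor an\rfloor$. Branch on $1,2,\dots,n$ until a $k$-element subset is determined. This tree has $\binom nk\le\alpha^n$ leaves. The number of leaves below a node is a binomial coefficient and serves as the measure. Choose $S^\star$ uniformly among the $k$-element sets, and let only its leaf accept. Flip each bit of $S^\star$ independently with probability $p$ to obtain the prediction.

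Let $U_1$ be the set of elements predicted to lie in $S^\star$, and let $n_1=|U_1|$. Give the algorithm the value $k_1=|S^\star\cap U_1|$ for free. Conditioned on $U_1$ and $k_1$, the solution is uniform among
$$N=\binom{n_1}{k_1}\binom{n-n_1}{k-k_1}$$
sets. So inspecting $T$ leaves and then giving an answer succeeds with probability at most $(T+1)/N$.

With probability $1-o(1)$, we have $n_1=(p+2\varepsilon a)n+o(n)$ and $k_1=qan+o(n)$. Stirling's formula then gives $\log N=nH(X\mid Y)+o(n)$, where $X$ is a Bernoulli$(a)$ bit and $Y$ is its noisy copy. Since $H(X\mid Y)=H(a)-I(a)=\log\alpha_\varepsilon$, the average success probability is $o(1)$. ∎

The exhaustive search of [3] prefers sets close to the prediction. On trees, this preference becomes limited discrepancy search. For weak predictors it obtains at most a $\frac1{4(1-a)^2}+O(\varepsilon^2)$ fraction of the optimal saving in the exponent, as a comparison of (1) with the next lemma shows.

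**Lemma 4.** *Fix $\alpha$, and let $\varepsilon$ be small. On some tree with at most $\alpha^n$ leaves, with probability $1-o(1)$, inspecting the leaves in order of distance from the prediction takes time at least*
$$\Big(\alpha\exp\big(-\tfrac{2a}{1-a}\varepsilon^2-O(\varepsilon^4)\big)\Big)^n2^{-o(n)}.$$

*Proof.* Take the tree of all sets of size at most $k=\lfloor an\rfloor$, with $S^\star=\emptyset$ as the only solution and independent errors of probability $p$. With probability $1-o(1)$, we have $|U_1|=pn+o(n)$.

Every set with $\lfloor k/2\rfloor$ elements in $U_1$ and $\lfloor k/2\rfloor-1$ elements outside $U_1$ is closer to the prediction than $S^\star$ is. There are $2^{(f(p)+f(q))n+o(n)}$ such sets, where $f(z)=zH(\frac a{2z})$. Finally,
$$f(p)+f(q)=H(a)+\varepsilon^2f''(\tfrac12)+O(\varepsilon^4),\qquad f''(\tfrac12)=2a^2H''(a)=-\frac{2a}{(1-a)\ln2}.\qquad∎$$

## 3 Unknown Prediction Quality

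The algorithms above use $\varepsilon$ and $\lambda$, and the best $\lambda$ depends on $\alpha$. None of these has to be supplied.

**Lemma 5.** *The bounds of Theorems 1 and 2 can be attained without knowing $\varepsilon$, $\alpha$ or $\lambda$. In addition, for every prediction, the algorithm finds an accepting leaf or reports that none exists in time $L\cdot n^{O(1)}$.*

*Proof.* Run one copy of the algorithm for every pair $(\lambda',\varepsilon')\in(0,1)\times(0,\frac12)$ of multiples of $1/n$. Add one ordinary depth-first search of the whole tree. Share the time equally among these $O(n^2)$ runs. Stop when one of them finds an accepting leaf, or when the ordinary search ends. This gives the second statement, and it preserves polynomial space in Theorem 1.

For the first statement, let $\lambda$ be the desired value. Consider a copy with $|\lambda'-\lambda|\le1/n$ and $\varepsilon-1/n<\varepsilon'\le\varepsilon$. The predictor has accuracy at least $\frac12+\varepsilon'$, so the analysis applies to this copy. All error terms in Sections 2.1 and 2.2 are uniform in a neighbourhood of $(\lambda,\varepsilon)$. The functions $\beta$ and $B$ are jointly continuous in these two parameters, so the running time changes by a factor of $2^{o(n)}$. ∎

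## 4 Conclusion

A predictor with any constant advantage speeds up every exponential-time algorithm that branches on single elements and retains the predicted solution. The best base that can be guaranteed is $\alpha_\varepsilon$, for all accuracies when a measure is available and under condition (2) when it is not.

One case remains open. For black-box trees and predictors too accurate for (2), we prove an exponential speedup, but not one that matches Theorem 3. Closing this gap seems to require using the prediction to guide the size estimates, while keeping those estimates nearly independent of its errors.
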